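\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\tr}{^{\intercal}}

\begin{document}

\title[Fixed sampling proportions and Wald's test]{Fixed sampling proportions and Wald's test are minimax optimal for binary decisions in convex Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper solves the minimax regret problem of an agent who samples adaptively from any number of arms at a constant cost, decides when to stop, and then takes one of two actions. Outcomes are Gaussian diffusions with known variances. The arm means and the welfare difference between the actions lie in a known convex set, which need not be symmetric. The welfare difference may be partially identified, provided its modulus of continuity is finite. Apart from a degenerate case with no sampling, it is optimal to sample in fixed proportions, which generalize the Neyman allocation, and to stop when a single linear statistic leaves an interval. For bounded outcomes and a compact, convex, centrally symmetric parameter set, we obtain a solution of the same kind that is exact in discrete time and distribution free. Both results have fixed-budget counterparts.
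\end{abstract}

\maketitle

\section{Introduction}

Many experiments have several arms but inform a single yes-or-no decision. A government may run trials at several sites before deciding whether to adopt a program elsewhere. A regulator may test several doses before deciding whether to approve a given one. The arms are linked to the decision, and to each other, by restrictions such as smoothness, monotonicity or bounds on bias. These restrictions often identify the welfare effect only partially. The agent must decide where to sample, when to stop and which action to take, and each choice may depend on all earlier outcomes. The aim is to make these choices so as to minimize maximum regret, inclusive of sampling costs.

The answer is known for one or two arms with unrestricted means. \citet{degroot1960}, following \citet{maurice1957}, showed that a symmetric sequential probability ratio test is minimax for deciding the sign of a Brownian drift. \citet{adusumilli2022a} showed that the Neyman allocation is minimax with two arms and a fixed budget, and \citet{adusumilli2022b} added optional stopping. The argument in these two papers rests on a two-point prior that leaves the agent indifferent between all sampling rules, and the first paper closes by asking whether such priors exist with more arms. A separate literature allows for restrictions and partial identification but takes the data as given \citep{stoye2012,ishihara2021}. In particular, \citet{yata2021} solves the fixed-sample Gaussian problem for convex and centrally symmetric parameter sets, and \citet{olea2026} treat some asymmetric ones. \citet{olea2024} study the non-adaptive selection of sites. None of these results says whether adaptive sampling is useful once the arms are many and are linked by restrictions.

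This paper shows that it is not, as long as there are two actions and the restrictions are convex. Our main result, Theorem \ref{thm:main}, is set in the diffusion regime with known variances, a constant sampling cost and a finite modulus of continuity. It gives the minimax sampling, stopping and implementation rules together. Nature picks the hardest pair of parameter values. A hyperplane that supports the parameter set at this pair gives a weight $b_a$ to each arm $a$. The agent samples arm $a$ in the fixed proportion $\sigma_a|b_a|$, where $\sigma_a$ is its standard deviation, and runs Wald's test between the two parameter values. The only exception arises when the pair is observationally equivalent, in which case the agent does not sample. Whenever the hardest pair is attained, it supports a least favorable prior, and this prior makes the agent indifferent between all the arms in use, however many there are.

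Theorem \ref{thm:bounded} removes the Gaussian approximation. It gives an exact minimax rule in discrete time, over all outcome distributions with known bounds, when the parameter set is compact, convex and centrally symmetric. Sampling is again non-adaptive, with or without optional stopping. Theorem \ref{thm:budget} is the fixed-budget counterpart of the main result, and Theorem \ref{thm:local} carries the main result to local asymptotics over compact parameter sets.

Several ingredients are classical. The sequential test of two simple hypotheses and its information bound are due to \citet{wald1947}. Hardest subproblems in convex Gaussian models are used by \citet{donoho1994} and \citet{yata2021}, and closest pairs are used for testing convex hypotheses by \citet{gjn2015}. Sampling in proportion to absolute weights goes back to \citet{elfving1952}. The conversion of bounded outcomes to binary ones follows \citet{schlag2006} and \citet{stoye2009}. What joins them here is a tangent inequality for sequential tests, (\ref{eq:tangent}) below. It turns first-order optimality of the hardest pair into a bound on regret over the whole parameter set. This includes the parameter values near indifference, where the test runs longest.

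We emphasize that there are only two actions throughout. Selecting the best of three or more arms is a different problem, in which adaptation is known to improve error exponents \citep{imbens2025}. We do not solve that problem.

\section{Setup in the diffusion regime}

There are $K$ arms, with unknown means $\mu=(\mu_1,\dots,\mu_K)$ and known standard deviations $\sigma_a>0$. The welfare gain from action 1 over action 0 is $L$. The parameter $\theta=(\mu,L)$ lies in a known set $\Theta\subset\R^{K+1}$. We use the dual pair of norms
\[
\|z\|:=\max_a|z_a|/\sigma_a,\qquad \|b\|_*:=\sum_a\sigma_a|b_a|.
\]

\begin{asm}\label{asm:1}
(i) $\Theta$ is convex. (ii) $L$ takes both signs on $\Theta$. (iii) There is $C<\infty$ such that $|L-L'|\le C(1+\|\mu-\mu'\|)$ for all $\theta,\theta'\in\Theta$.
\end{asm}

Part (i) holds whenever $\mu$ and $L$ are affine functions of an underlying parameter, possibly infinite dimensional, that ranges over a convex set. Without (ii) one action is always best. Part (iii) is what we mean by a finite modulus of continuity. It holds if $\Theta$ is bounded, or if $L$ is within a bounded distance of a linear function of $\mu$.

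At time $t$ the agent gives a share $\pi_a(t)\ge0$ of attention to arm $a$, with $\sum_a\pi_a(t)=1$. Cumulative outcomes and sample sizes follow
\[
dx_a(t)=\mu_a\pi_a\,dt+\sigma_a\sqrt{\pi_a}\,dW_a(t),\qquad dq_a(t)=\pi_a\,dt,
\]
where $W_1,\dots,W_K$ are independent Wiener processes. Let $\mathcal F_t$ contain the history of these variables and an independent randomization device. A decision rule $\bm d=(\pi,\tau,\delta)$ consists of a progressively measurable sampling rule $\pi$, a stopping time $\tau$, and an $\mathcal F_\tau$-measurable action $\delta\in\{0,1\}$.

We use the usual weak formulation, in which the laws $\PP_\theta$ are related by Girsanov's theorem. Thus, under $\PP_\theta$,
\begin{equation}\label{eq:LR}
\ln\frac{d\PP_\theta}{d\PP_{\theta'}}(\mathcal F_t)=M(t)+\tfrac12\langle M\rangle(t),\qquad
\langle M\rangle(t)=\sum_a\frac{|\mu_a-\mu'_a|^2}{\sigma_a^2}\,q_a(t),
\end{equation}
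where $M$ is a continuous martingale starting at zero. Note that $\langle M\rangle(t)\le\|\mu-\mu'\|^2t$.

Sampling costs $c>0$ per unit of time. The agent minimizes $\sup_{\theta\in\Theta}R(\bm d,\theta)$, where
\[
R(\bm d,\theta):=\E_\theta\left[\max\{L,0\}-L\delta+c\tau\right].
\]

We will use the following separation fact three times.

\smallskip
\noindent\textbf{(S)} \emph{Let $h$ be continuous and concave on a convex subset $X$ of a Euclidean space, and let $Z:X\to\R^K$ be affine. If $h\le\|Z\|$ on $X$, then there is $b$ with $\|b\|_*\le1$ such that $h\le b\tr Z$ on $X$.}
\smallskip

\noindent Indeed, $h-b\tr Z$ is concave on $X$ and affine in $b$, and the ball $\{\|b\|_*\le1\}$ is compact and convex. The minimax theorem of \citet{sion1958} therefore gives $\min_b\sup_X(h-b\tr Z)=\sup_X(h-\|Z\|)\le0$.

\section{Minimax optimal policy in the diffusion regime}

We view the problem as a zero-sum game against nature and solve it in four steps. The first two find nature's best two-point prior. The third builds the agent's rule from it. The fourth shows that nature has no better reply to that rule.

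\subsection*{1. Two-point priors}

Let $\kl(\alpha,\beta)$ be the Kullback--Leibler divergence between Bernoulli laws with means $\alpha$ and $\beta$. For $u,v,D>0$ and $p=(p_1,p_0)\in[0,1]^2$, set $\kappa:=2c/D^2$ and
\begin{gather*}
r_1(p):=up_1+\kappa\kl(p_1,1-p_0),\qquad r_0(p):=vp_0+\kappa\kl(p_0,1-p_1),\\
w(u,v,D):=\min_p\max\{r_1(p),r_0(p)\}.
\end{gather*}
Take $\theta^1=(\mu^1,u)$ and $\theta^0=(\mu^0,-v)$ with $\|\mu^1-\mu^0\|\le D$, and any rule with finite regret at both points. Let $p_1=\PP_{\theta^1}(\delta=0)$ and $p_0=\PP_{\theta^0}(\delta=1)$. By (\ref{eq:LR}) and optional sampling, the divergence of $\PP_{\theta^1}$ from $\PP_{\theta^0}$ on $\mathcal F_\tau$ is at most $D^2\E_{\theta^1}[\tau]/2$. By data processing it is at least $\kl(p_1,1-p_0)$. The same argument applies with the states reversed, so
\begin{equation}\label{eq:lower}
R(\bm d,\theta^j)\ge r_j(p)\ \text{ for }j=0,1,\qquad \max_jR(\bm d,\theta^j)\ge w(u,v,D).
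\end{equation}

We now compute $w$. Let $H$ be the root in $(0,\min\{u,v\}/\kappa)$ of
\begin{equation}\label{eq:H}
(u-\kappa H)(v-\kappa H)=\kappa^2(e^H-2+e^{-H}).
\end{equation}
The root is unique, since the left side falls from $uv$ to zero and the right side rises from zero. Next, choose $A,B>0$ with $A+B=H$ so that
\begin{equation}\label{eq:AB}
\kappa B+(u-\kappa H)p_1^*=\kappa A+(v-\kappa H)p_0^*,
\end{equation}
where
\[
p_1^*:=\frac{e^B-1}{e^H-1},\qquad p_0^*:=\frac{e^A-1}{e^H-1}.
\]
As $B$ goes from $0$ to $H$, the left side of (\ref{eq:AB}) rises from $0$ to $u$ and the right side falls from $v$ to $0$. So this choice is unique too. By the implicit function theorem, $H,A,B$ are smooth in $(u,v,D)$.

Since $(1-p_1^*)/p_0^*=e^B$ and $(1-p_0^*)/p_1^*=e^A$, we have
\[
I_1:=\kl(p_1^*,1-p_0^*)=B-Hp_1^*>0,\qquad I_0:=\kl(p_0^*,1-p_1^*)=A-Hp_0^*>0.
\]
Hence the two sides of (\ref{eq:AB}) are $r_1(p^*)$ and $r_0(p^*)$. The gradients in $(p_1,p_0)$ are
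\[
\nabla r_1(p^*)=\big(u-\kappa H,\,-\kappa(e^B-e^{-A})\big),\qquad
\nabla r_0(p^*)=\big(-\kappa(e^A-e^{-B}),\,v-\kappa H\big).
\]
Define prior weights $\lambda_1,\lambda_0>0$, summing to one, by
\begin{equation}\label{eq:prior}
\lambda_1(u-\kappa H)=\lambda_0\kappa(e^A-e^{-B}).
\end{equation}
Then (\ref{eq:H}) gives $\lambda_1\nabla r_1(p^*)+\lambda_0\nabla r_0(p^*)=0$. Because $\kl$ is jointly convex, $p^*$ minimizes $\lambda_1r_1+\lambda_0r_0$. It follows that
\begin{equation}\label{eq:w}
w=r_1(p^*)=r_0(p^*)>\kappa\max\{A,B\}.
\end{equation}
Now differentiate the two equalities in (\ref{eq:w}) and average them with weights $\lambda_1,\lambda_0$. The terms involving derivatives of $p^*$ cancel, which leaves
\begin{equation}\label{eq:deriv}
w_u=\lambda_1p_1^*,\qquad w_v=\lambda_0p_0^*,\qquad w_D=-\frac{2\kappa}{D}(\lambda_1I_1+\lambda_0I_0)<0.
\end{equation}

Finally, let $\bar w(u,v):=uv/(u+v)$. Then
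\begin{equation}\label{eq:smallD}
\bar w-\frac{\bar w^2D^2}{16c}\le w(u,v,D)\le\bar w.
\end{equation}
For the upper bound take $p=(v,u)/(u+v)$. For the lower bound put $\eta=1-p_1-p_0$. Pinsker's inequality gives $(vr_1+ur_0)/(u+v)\ge\bar w(1-\eta)+2\kappa\eta^2$, and we minimize over $\eta$. Setting $w(u,v,0):=\bar w$ thus extends $w$ continuously to $D=0$, and the second inequality in (\ref{eq:lower}) extends with it.

\subsection*{2. The hardest pair}

Let $\mathcal C$ be the closure of the convex set $\{(L,-L',\mu-\mu'):\theta,\theta'\in\Theta\}$, and define
\begin{equation}\label{eq:V}
V^*:=\max\{w(u,v,\|z\|):(u,v,z)\in\mathcal C,\ u,v>0\}.
\end{equation}
The maximum is attained. To see this, note that the supremum is positive by Assumption \ref{asm:1}(ii), and that $u+v\le C(1+\|z\|)$ on $\mathcal C$. The choice $p_1=p_0=\|z\|^{-2}$ then shows that $w\to0$ as $\|z\|\to\infty$. So a maximizing sequence is bounded, and $w\le\min\{u,v\}$ keeps $u$ and $v$ away from zero. By (\ref{eq:lower}) and continuity, every rule has maximum regret at least $V^*$.

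From now on $(u,v,z)$ denotes a maximizer, $D:=\|z\|$, and the quantities of Step 1 are evaluated at $(u,v,D)$. Take any $(u',v',z')\in\mathcal C$ and move a small fraction $t$ of the way toward it from $(u,v,z)$.

Suppose first that $D=0$. By (\ref{eq:smallD}), the change in $z$ affects $w$ only by $O(t^2)$. Optimality therefore requires $\bar w_u(u'-u)+\bar w_v(v'-v)\le0$. Both derivatives are positive, and $u',v'$ can be taken simultaneously toward $\sup_\Theta L\ge u$ and $\sup_\Theta(-L)\ge v$. Hence $-v\le L\le u$ on $\Theta$. Stopping at once and taking action 1 with probability $u/(u+v)$ then has regret at most $\bar w=V^*$. This settles the case $D=0$.

Suppose from here on that $D>0$. After the move, the last component has norm at most $D+t(\|z'\|-D)$. Since $w$ decreases in $D$, optimality requires
\begin{equation}\label{eq:FOC}
w_u(u'-u)+w_v(v'-v)\le|w_D|\,(\|z'\|-D)\qquad\text{for all }(u',v',z')\in\mathcal C.
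\end{equation}

\subsection*{3. The sampling and stopping rules}

By (S), there is $b$ with $\|b\|_*\le1$ such that (\ref{eq:FOC}) remains true with $b\tr z'$ in place of $\|z'\|$. Evaluating this at $(u,v,z)$ gives $b\tr z\ge D=\|z\|$. Consequently
\begin{equation}\label{eq:active}
\|b\|_*=1,\qquad\text{and}\qquad |z_a|/\sigma_a=D\ \text{ whenever }b_a\ne0.
\end{equation}
Put $s_1:=D|w_D|/(2w_u)$ and $s_0:=D|w_D|/(2w_v)$. Evaluating at $(L,-L',\mu-\mu')$ instead, we find that for all $\theta,\theta'\in\Theta$,
\[
b\tr\mu'+\frac D2\Big(1+\frac{-L'-v}{s_0}\Big)\le b\tr\mu-\frac D2\Big(1+\frac{L-u}{s_1}\Big).
\]
Choose $m$ between the supremum of the left side and the infimum of the right side, and write $y=y(\theta):=2(b\tr\mu-m)/D$. Then
\begin{equation}\label{eq:support}
L\le u+s_1(y-1)\quad\text{and}\quad -L\le v+s_0(-y-1)\qquad\text{for all }\theta\in\Theta.
\end{equation}

The candidate rule $\bm d^*=(\pi^*,\tau^*,\delta^*)$ is
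\begin{equation}\label{eq:rule}
\begin{gathered}
\pi_a^*:=\sigma_a|b_a|,\qquad \Lambda(t):=D\Big(\sum_{a:b_a\ne0}\frac{b_ax_a(t)}{\pi_a^*}-mt\Big),\\
\tau^*:=\inf\{t:\Lambda(t)\notin(-A,B)\},\qquad\delta^*:=\mathbb I\{\Lambda(\tau^*)=B\}.
\end{gathered}
\end{equation}
We have $\sum_{a:b_a\neq0}\sigma_a^2|b_a|^2/\pi_a^*=\|b\|_*=1$. So under $\theta$ the process $\Lambda$ is a Brownian motion with drift $yD^2/2$ and variance $D^2$ per unit of time.

\subsection*{4. Nature's best response}

Optional sampling, applied to $e^{-y\Lambda(t)}$ and $\Lambda(t)-yD^2t/2$, gives
\[
P(y):=\PP_\theta(\delta^*=0)=\frac{e^{By}-1}{e^{Hy}-1},\qquad
\Gamma(y):=c\,\E_\theta[\tau^*]=\kappa\,\frac{B-HP(y)}{y},
\]
with the values at $y=0$ given by continuity. For $L\ge0$ the regret is $LP(y)+\Gamma(y)$. It is at most $V^*$ exactly when $L\le G(y):=(V^*-\Gamma(y))/P(y)$. In view of (\ref{eq:support}), it suffices to prove the tangent inequality
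\begin{equation}\label{eq:tangent}
G(y)\ge u+s_1(y-1)\qquad\text{for all }y\in\R.
\end{equation}

First, $Q:=1/P$ is convex. Indeed,
\[
Q(y)=1+\Big(\int_0^Ae^{ty}\,dt\Big)\Big(\frac y2+\frac y2\coth\frac{By}2\Big).
\]
The first factor is positive, increasing and convex. The second is convex because $(t\coth t)''=2(t\coth t-1)/\sinh^2t\ge0$. It is also positive and tends to zero as $y\to-\infty$, so it is increasing. A product of positive, increasing, convex functions is convex.

It follows that the chord slope $g(y):=(Q(y)-Q(0))/y$ is nondecreasing. Since $Q(0)=H/B$, we have $\Gamma Q=\kappa Bg$, and therefore
\begin{equation}\label{eq:decomp}
G(y)=\kappa H+(V^*-\kappa B)\,Q(y)+\kappa B\,(y-1)g(y).
\end{equation}
The second term is convex, since $V^*>\kappa B$ by (\ref{eq:w}). The third is at least $\kappa B(y-1)g(1)$, which is its tangent at $y=1$. So $G$ lies above its tangent at $y=1$.

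It remains to identify this tangent. We have $P(1)=p_1^*$ and $\Gamma(1)=\kappa I_1$, so (\ref{eq:w}) gives $G(1)=u$. Direct differentiation gives
\[
-P'(1)=\frac{e^B\{A(e^H-1)-H(e^A-1)\}}{(e^H-1)^2}=\frac{I_0}{e^A-e^{-B}}.
\]
Also $V^*-\kappa B=(u-\kappa H)p_1^*$ and $Bg(1)=I_1/p_1^*$. Using (\ref{eq:decomp}), then (\ref{eq:prior}) and (\ref{eq:deriv}), we obtain
\[
G'(1)=\frac{(u-\kappa H)I_0}{p_1^*(e^A-e^{-B})}+\frac{\kappa I_1}{p_1^*}
=\frac{\kappa(\lambda_0I_0+\lambda_1I_1)}{\lambda_1p_1^*}=s_1.
\]
This proves (\ref{eq:tangent}), so $R(\bm d^*,\theta)\le V^*$ whenever $L\ge0$. For $L<0$, apply the same argument to $-\Lambda$. This exchanges $u$ with $v$, $A$ with $B$, $y$ with $-y$, and the subscripts $1$ and $0$, and it uses the second inequality in (\ref{eq:support}). Hence $\bm d^*$ is minimax.

Suppose, finally, that the maximizer comes from an actual pair $\theta^1,\theta^0\in\Theta$. By (\ref{eq:lower}), every rule has Bayes regret at least $\min_p(\lambda_1r_1+\lambda_0r_0)=V^*$ under the prior $(\lambda_1,\lambda_0)$. If a sampling rule uses only arms with $b_a\ne0$, then (\ref{eq:LR}) and (\ref{eq:active}) give $\langle M\rangle(t)=D^2t$. By L\'evy's characterization, the log-likelihood ratio is then a Brownian motion with drift $\pm D^2/2$ and variance $D^2$. Stopping it on exit from $(-A,B)$ has regret $V^*$ in both states. We have proved the following.

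\begin{thm}\label{thm:main}
Under Assumption \ref{asm:1}, the minimax regret over all adaptive sampling, stopping and implementation rules is $V^*$. Let $(u,v,z)$ attain (\ref{eq:V}).

(i) If $z=0$, it is minimax to stop at once and take action 1 with probability $u/(u+v)$.

(ii) If $z\ne0$, the rule (\ref{eq:rule}) is minimax. Its sampling proportions depend neither on time nor on the data.

(iii) Suppose $z\ne0$ and $(u,v,z)=(L^1,-L^0,\mu^1-\mu^0)$ for some $\theta^1,\theta^0\in\Theta$. Such a pair always exists if $\Theta$ is compact or a polyhedron. Then the prior (\ref{eq:prior}) on $\theta^1,\theta^0$ is least favorable. Under it, the agent is indifferent between all sampling rules that use only arms with $\pi_a^*>0$.
\end{thm}

\subsection*{Discussion of the minimax policy}

The data determine when the agent stops and what she chooses, but never where she samples. Moreover, if she samples at all, her final action is not randomized. This differs from the fixed-sample rules of \citet{stoye2012} and \citet{yata2021}, which randomize when the identified set is wide.

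The solution simplifies when $\Theta=-\Theta$. In that case $\mathcal C$ is unchanged by exchanging its first two coordinates, and $w_u=w_v$ when $u=v$. A maximizer subject to $u=v$ therefore satisfies the first-order conditions of Step 2 on all of $\mathcal C$. These conditions are all that the upper bound used, so it is a global maximizer. For $D>0$ we can then take $m=0$, and
\[
A=B,\quad u=2\kappa(A+\sinh A),\quad s_1=s_0=2\kappa A(e^A-1),\quad V^*=\kappa(A+1-e^{-A}).
\]

\emph{Unrestricted means.} Let $L=\beta\tr\mu$ with $\beta\neq0$ and $\mu\in\R^K$. Then (\ref{eq:support}) forces $b=\beta/\|\beta\|_*$ and $s_1=\|\beta\|_*D/2=u$. So $\pi_a^*\propto\sigma_a|\beta_a|$, the threshold $A\approx1.178$ solves $A(e^A-2)=\sinh A$, and $V^*\approx0.489\,(c\|\beta\|_*^2)^{1/3}$. If no $\beta_a$ is zero, the least favorable prior makes the agent indifferent between all sampling rules on the $K$ arms. The case $\beta=(1,-1)$ is the two-arm result of \citet{adusumilli2022b}.

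\emph{Sites with bounded bias.} Let $\Theta=\{(\mu,L):|\mu_a-L|\le k_a\text{ for all }a\}$. Here $D>0$ because $L$ is unbounded. The largest $L$ compatible with $\|\mu\|\le d$ is $\min_a(k_a+\sigma_ad)$. By (\ref{eq:support}), this concave function equals $u$ at $d=D/2$ and has $s:=2s_1/D$ as a supergradient there. So $s=\alpha\sigma_a+(1-\alpha)\sigma_{a'}$ for some $\alpha\in[0,1]$ and some sites $a,a'$ that attain the minimum. With $e_a$ the $a$th unit vector, $b=(\alpha e_a+(1-\alpha)e_{a'})/s$ has $\|b\|_*=1$ and satisfies (\ref{eq:support}) with $m=0$. Thus two sites, chosen in advance, are as good as any adaptive search over all the sites.

\subsection*{A fixed budget}

Now set $\tau=1$ and $c=0$, as in \citet{adusumilli2022a}. For $u,v>0$ and $D\ge0$, let $w^{F}(u,v,D)$ be the root $w\in(0,\min\{u,v\})$ of
\[
\Phi^{-1}(1-w/u)+\Phi^{-1}(1-w/v)=D.
\]
Let $V^F$ be the supremum of $w^F(L,-L',\|\mu-\mu'\|)$ over $\theta,\theta'\in\Theta$ with $L>0>L'$. It is finite under Assumption \ref{asm:1}, because $w^F\le(u+v)\Phi(-D/2)$.

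\begin{thm}\label{thm:budget}
Under Assumption \ref{asm:1}, the fixed-budget minimax regret over all adaptive rules is $V^F$. It is attained with constant sampling proportions.
\end{thm}

\begin{proof}
Fix a pair with $L=u>0$, $L'=-v<0$ and $\|\mu-\mu'\|=D$. Let $\varphi$ be $d\PP_\theta/d\PP_{\theta'}$ on $\mathcal F_1$. By (\ref{eq:LR}) and the Dambis--Dubins--Schwarz theorem, under $\PP_{\theta'}$ it is the value of a martingale $\exp(W(t)-t/2)$ at a stopping time no larger than $D^2$. Under prior weights $(\lambda,1-\lambda)$, Bayes regret is at least $\E_{\theta'}\min\{\lambda u\varphi,(1-\lambda)v\}$. By concavity, this bound can only fall if we run the martingale until time $D^2$. It then becomes the Bayes regret for testing $\mathcal N(D,1)$ against $\mathcal N(0,1)$. By the Neyman--Pearson lemma, its maximum over $\lambda$ is $w^F(u,v,D)$. This gives the lower bound.

For the upper bound, a constant action suffices unless both $\Theta_1:=\{\theta\in\Theta:L>V^F\}$ and $\Theta_0:=\{\theta\in\Theta:L<-V^F\}$ are nonempty. The function $\zeta(u):=\Phi^{-1}(1-V^F/u)$ is concave, being the inverse of the increasing log-convex function $t\mapsto V^F/\Phi(-t)$. By the definition of $V^F$, we have $\zeta(L)+\zeta(-L')\le\|\mu-\mu'\|$ on $\Theta_1\times\Theta_0$. So (S) gives $b$ with $\|b\|_*\le1$, and then a constant $m$, such that
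\[
\zeta(L)\le b\tr\mu-m\ \text{ on }\Theta_1,\qquad\zeta(-L)\le m-b\tr\mu\ \text{ on }\Theta_0.
\]
Sampling in proportion to $\sigma_a|b_a|$ (arbitrarily if $b=0$) gives a statistic with law $\mathcal N(b\tr\mu,\|b\|_*^2)$. Add independent Gaussian noise to bring its variance to one, and take action 1 if the result exceeds $m$. On $\Theta_1\cup\Theta_0$ the regret is at most $|L|\Phi(-\zeta(|L|))=V^F$. Elsewhere $|L|\le V^F$.
\end{proof}

\section{Bounded outcomes in finite samples}

We now drop both normality and continuous time. Outcomes from arm $a$ are i.i.d.\ and lie in a known interval, which we center and write as $[-\sigma_a,\sigma_a]$. In this section $\sigma_a$ is therefore a half-range, and $\|\mu\|\le1$. Nature chooses $(\mu,L)\in\Theta$ and any outcome distributions with these means. The agent draws one observation at a time from an arm of her choice and stops after $N$ draws. Regret is $\E[\max\{L,0\}-L\delta+cN]$.

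\begin{asm}\label{asm:2}
$\Theta$ is compact and convex, $\Theta=-\Theta$, and $L$ is not identically zero on $\Theta$.
\end{asm}

Define $\omega(y):=\max\{L:\theta\in\Theta,\ \|\mu\|\le y\}$ for $y\in[0,1]$. This function is continuous, concave and nondecreasing, and it is positive for $y>0$.

Given $b$ with $\|b\|_*\le1$, the \emph{$b$-design} acts independently in each period. With probability $\sigma_a|b_a|$ it draws an outcome $Y$ from arm $a$, and records a random vote $\xi\in\{-1,1\}$ with conditional mean $\operatorname{sgn}(b_a)Y/\sigma_a$. With any remaining probability it discards a draw and records a fair coin. The votes are i.i.d.\ with mean $b\tr\mu$, whatever the outcome distributions. Let $S_i$ be the sum of the first $i$ votes. The \emph{majority action} is 1 if $S_N>0$ and 0 if $S_N<0$, with ties broken by a fair coin.

For an integer $k\ge0$ and $\gamma\in[0,1]$, the \emph{$(k,\gamma)$-rule} stops as soon as $|S_i|=k+1$. It also stops at each visit to $|S_i|=k$ with probability $(1-\gamma)/(1+\gamma)$ if $k\ge1$, and with probability $1-\gamma$ if $k=0$. Thus $\gamma=0$ means stopping at a lead of $k$, and $\gamma=1$ means stopping at a lead of $k+1$.

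Write $h_k(y):=\tanh(k\operatorname{artanh}y)$. By the gambler's ruin formulas, when $L=u\geq0$ and votes have mean $y$, stopping at a lead of $k$ has regret
\[
\rho_k(u,y):=u\,\frac{1-h_k(y)}2+c\,\frac{k\,h_k(y)}y,
\]
with the values at $y\in\{0,1\}$ given by continuity. Finally, let $M_n(y):=\PP(S_n<0)+\frac12\PP(S_n=0)$ when votes have mean $y$.

\begin{thm}\label{thm:bounded}
Suppose Assumption \ref{asm:2} holds.

(i) For every $c>0$, the minimax regret over all adaptive rules is
\[
V:=\max_{0\le y\le1}\ \min_{k\ge0}\ \rho_k(\omega(y),y).
\]
It is attained by a $b$-design, a $(k,\gamma)$-rule and the majority action.

(ii) With a fixed budget $N=n\geq1$ and $c=0$, the minimax regret over all adaptive rules is $V_n:=\max_{0\le y\le1}\omega(y)M_n(y)$. It is attained by a $b$-design and the majority action.
\end{thm}

\begin{proof}
\emph{Lower bounds.} Fix $y\in(0,1)$ and let $\theta=(\mu,\omega(y))\in\Theta$ have $\|\mu\|\le y$. Nature draws a fair sign $\epsilon$ and plays $\epsilon\theta$, with outcomes in $\{-\sigma_a,\sigma_a\}$. An outcome from any arm $a$ can be simulated from one vote of mean $\epsilon y$: multiply the vote by $\sigma_a$ and by an independent sign of mean $\mu_a/(\sigma_ay)$. So we may assume that the agent observes such votes.

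The posterior mean of $\epsilon$ is then $\operatorname{sgn}(S_N)h_{|S_N|}(y)$. Hence the majority action is Bayes, which gives the lower bound $\omega(y)M_n(y)$ in (ii). For (i) we may assume $\E N<\infty$, and Wald's identity gives
\[
y\,\E N=\E[\epsilon S_N]=\E\big[|S_N|\,h_{|S_N|}(y)\big].
\]
So Bayes regret is at least $\E[\rho_{|S_N|}(\omega(y),y)]\ge\min_k\rho_k(\omega(y),y)$. The same bounds are immediate at $y=0$, where the data are uninformative, and at $y=1$, where the bound in (i) is $\min\{\omega(1)/2,c\}$.

\emph{Choice of $b$.} Suppose $\ell$ is an affine function with slope $s\ge0$ and $\ell\ge\omega$ on $[0,1]$. Then $L-\ell(0)\le\|s\mu\|$ on $\Theta$. By (S) and symmetry, there is $b$ with $\|b\|_*\le1$ such that $L\le\ell(b\tr\mu)$ and $-L\le\ell(-b\tr\mu)$ on $\Theta$. Let $P(y)$ be the probability of action 0, and $T(y)$ the expected number of draws, when votes have mean $y$. Our rules treat the two signs alike, so under the $b$-design their maximum regret is at most
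\begin{equation}\label{eq:reduce}
\sup_{-1\le y\le1}\{\ell(y)P(y)+cT(y)\}.
\end{equation}
By continuity it suffices to bound this expression on $(-1,1)$.

\emph{Upper bound in (ii).} The beta integral for binomial tails shows that $M_n(y)$ is proportional to $\int_y^1(1-t^2)^{\lceil n/2\rceil-1}dt$. So $M_n$ is log-concave, and $V_n/M_n$ is increasing and convex on $(-1,1)$. This function lies above the concave function $\omega$ on $[0,1)$ and touches it at the maximizer. Its tangent $\ell$ at that point therefore satisfies $\ell\ge\omega$ on $[0,1]$ and $\ell M_n\le V_n$ on $(-1,1)$. Now apply (\ref{eq:reduce}).

\emph{Choice of $(k,\gamma)$ in (i).} If $V=\omega(1)/2$, the $(0,0)$-rule attains it. So suppose $V<\omega(1)/2$. Let $y^*$ maximize $\psi(y):=\min_k\rho_k(\omega(y),y)$. Put $u=\omega(y^*)$, and call $k$ active if $\rho_k(u,y^*)=V$. Since $\rho_k\ge ck$, only finitely many $k$ matter, and near $y^*$ the minimum is over the active ones. Note that
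\begin{equation}\label{eq:diff}
\rho_k(u,y)-\rho_0(u,y)=h_k(y)\,(ck/y-u/2).
\end{equation}

We have $0<y^*<1$. If $y^*=0$, then $\omega(0)=2V<\omega(1)$, and (\ref{eq:diff}) gives $\psi(y)=\omega(y)/2>V$ for small $y>0$. If $y^*=1$, then $V=c$ and only $k=1$ is active, so $\psi(y)=c+\omega(y)(1-y)/2>V$ just below $1$.

Put $\kappa:=c/y^*$. At $(u,y^*)$, the difference $\rho_{k+1}-\rho_k$ has the sign of
\[
\kappa\Big(k+1+\frac{h_k}{h_{k+1}-h_k}\Big)-\frac u2 .
\]
This is strictly increasing in $k$, because $\tanh$ is increasing and concave on $[0,\infty)$. So there is one active index, or there are two adjacent ones. Zero cannot be the only one. If it were, $y^*$ would be a local, and hence global, maximizer of $\omega$, and $V$ would equal $\omega(1)/2$.

Let $k+1\ge1$ be the largest active index. Allow all $\gamma\in[0,1]$ if $k$ is active, and only $\gamma=1$ otherwise. By the identity used for the lower bound, each allowed $(k,\gamma)$-rule has
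\[
uP(y^*)+cT(y^*)=\E[\rho_{|S_N|}(u,y^*)]=V.
\]
Also, (\ref{eq:diff}) gives $u\ge2\kappa(k+1)$, and therefore
\begin{equation}\label{eq:slack}
V=\kappa(k+1)+\{u-2\kappa(k+1)\}\frac{1-h_{k+1}(y^*)}2\ge\kappa(k+1).
\end{equation}

For an allowed rule set $G:=(V-cT)/P$. Then $G(y^*)=u$, and $G'(y^*)=-(uP'+cT')(y^*)/P(y^*)$ is continuous in $\gamma$. Let $\omega'_+\le\omega'_-$ be the right and left derivatives of $\omega$ at $y^*$. The one-sided derivatives of $\omega P+cT$ at $y^*$ are $P(y^*)(\omega'_\pm-G'(y^*))$. Since $y^*$ maximizes $\psi$, stopping at some active lead has $G'(y^*)\ge\omega'_+$, and stopping at some active lead has $G'(y^*)\le\omega'_-$. By the intermediate value theorem, some allowed $\gamma$ has $G'(y^*)\in[\omega'_+,\omega'_-]$. Fix this $\gamma$, and let $\ell$ be the tangent to $G$ at $y^*$. Then $\ell$ has nonnegative slope and $\ell\ge\omega$ on $[0,1]$.

\emph{The tangent inequality.} By (\ref{eq:reduce}), it remains to show that $G\ge\ell$ on $(-1,1)$. Let $O(y):=\{(1+y)/(1-y)\}^k$. A path that ends at $k$ is $O$ times as likely as its mirror image. So the probabilities of stopping at $k+1,\,k,\,-k,\,-k-1$ are proportional to
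\[
\gamma(1+y)O,\qquad(1-\gamma)O,\qquad1-\gamma,\qquad\gamma(1-y).
\]
For $k=0$, the middle two terms refer to the two results of the tie-break. Together with Wald's identity $yT=\E S_N$, this gives
\begin{gather*}
Q:=\frac1P=1+O\,\frac{1+\gamma y}{1-\gamma y},\qquad
g:=\frac TP=\frac{(k+\gamma)(O-1)/y+(k+1)\gamma(O+1)}{1-\gamma y},\\
y\,g=(k+1)(Q-2)-f,\qquad\text{where }f:=\frac{(1-\gamma)(O-1)}{1-\gamma y}.
\end{gather*}
Writing $c=\kappa y-\kappa(y-y^*)$, we obtain the analogue of (\ref{eq:decomp}):
\[
G=2\kappa(k+1)+\{V-\kappa(k+1)\}\,Q+\kappa f+\kappa(y-y^*)\,g.
\]

Each term lies above its tangent at $y^*$. The functions $O$, $(1+\gamma y)/(1-\gamma y)$ and $1/(1-\gamma y)$ are positive, nondecreasing and convex. Hence $Q$ is convex, and its coefficient is nonnegative by (\ref{eq:slack}). The chord slope $(O-1)/y$ is nonnegative and nondecreasing. So $g$ is nondecreasing, which handles the last term. Finally, $f$ is convex on $[0,1)$, $f(0)=0$, and $f(y)/y$ is nondecreasing on $(-1,1)$. Convexity handles $y\ge0$, while for $y<0$,
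\[
f(y)\ge yf'(0)\ge yf'(y^*)\ge f(y^*)+f'(y^*)(y-y^*).
\]
Thus $G\ge\ell$, and the proof is complete.
\end{proof}

For two treatments with outcomes in $[0,1]$ and unrestricted means, $\omega(y)=y$. Part (ii) then returns the value found by \citet{schlag2006} and \citet{stoye2009}, and part (i) is its sequential counterpart. For instance, at $c=0.01$ it is exactly minimax to assign treatments by a fair coin and stop at a lead of two votes. The minimax regret is about $0.104$.

Symmetry cannot be dropped from part (ii). Let $n=2$ and $L\in[-1,1]$. Take three arms with outcomes in $[0,1]$ and means $\frac12+\varepsilon L$, $\varepsilon(1+L)/2$ and $\varepsilon(1-L)/2$, for small $\varepsilon>0$. Outcomes may be converted to binary ones as above. Sample the first arm. After a failure, sample the second and take action 1 exactly when it succeeds. After a success, sample the third and take action 0 exactly when it succeeds. The regret of this adaptive rule is
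\[
|L|\big(\tfrac12-\tfrac32\varepsilon|L|\big)+O(\varepsilon^2)\le\tfrac12-\tfrac32\varepsilon+O(\varepsilon^2).
\]
Now fix the two draws in advance and let outcomes be binary. Up to symmetry the possible pairs of arms are $(1,1)$, $(1,2)$, $(2,2)$ and $(2,3)$. Their total variation distances between $L=1$ and $L=-1$ are $2\varepsilon$, $\frac52\varepsilon-\varepsilon^2$, $2\varepsilon-\varepsilon^2$ and $\varepsilon$. So every non-adaptive design, randomized or not, has maximum regret at least $\frac12-\frac54\varepsilon$, which is strictly worse.

\section{Local asymptotics}

Without symmetry, Theorem \ref{thm:main} still describes large experiments with non-Gaussian outcomes. Let $\sigma_a$ again denote a known standard deviation. For each $n$, let $\mathcal P_n$ be a set of pairs $(F,L)$, where $F=(F_1,\dots,F_K)$ lists outcome distributions with means $\mu/\sqrt n$ and $(\mu,L)\in\Theta$. The welfare difference is $L/\sqrt n$ and each draw costs $c/n^{3/2}$. After scaling by $\sqrt n$, regret is
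\[
R_n(\bm d;F,L):=\E_F[\max\{L,0\}-L\delta+cN/n].
\]

\begin{asm}\label{asm:3}
(i) $\Theta$ is compact and satisfies Assumption \ref{asm:1}.

(ii) Uniformly over $\mathcal P_n$, the variance of $F_a$ tends to $\sigma_a^2$ and its third absolute moment stays bounded.

(iii) For each $\theta\in\Theta$ and all large $n$, $\mathcal P_n$ contains some $(F^{n,\theta},L)$ with means $\mu/\sqrt n$. These satisfy $n\,\mathrm{KL}(F_a^{n,\theta},F_a^{n,\theta'})\to(\mu_a-\mu_a')^2/(2\sigma_a^2)$ for all $a,\theta,\theta'$.
\end{asm}

Part (iii) holds, for example, if $\mathcal P_n$ contains the exponential tilts of reference laws that have mean zero, variance $\sigma_a^2$ and a finite moment generating function near zero.

Let $\bm d_n^*$ draw arms $a_1,a_2,\dots$ independently from $\pi^*$, and stop and decide as in (\ref{eq:rule}) using
\[
\Lambda_n(t):=D\sum_{i\le nt}\Big(\frac{b_{a_i}Y_i}{\pi^*_{a_i}\sqrt n}-\frac mn\Big).
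\]
If $D=0$, let $\bm d_n^*$ be the rule in Theorem \ref{thm:main}(i).

\begin{thm}\label{thm:local}
Under Assumption \ref{asm:3},
\[
\lim_{n\to\infty}\inf_{\bm d}\sup_{\mathcal P_n}R_n(\bm d;F,L)=\lim_{n\to\infty}\sup_{\mathcal P_n}R_n(\bm d_n^*;F,L)=V^*,
\]
where the infimum is over all adaptive rules.
\end{thm}

\begin{proof}
Fix $\theta^1,\theta^0\in\Theta$ with $L^1>0>L^0$, and any $D'>\|\mu^1-\mu^0\|$. Consider a rule with finite regret at both $F^{n,\theta^1}$ and $F^{n,\theta^0}$, and let $N_a$ count its draws from arm $a$. Lemma 1 of \citet{kcg2016} states that
\[
\kl(p_1,1-p_0)\le\sum_a\E_{F^{n,\theta^1}}[N_a]\,\mathrm{KL}(F_a^{n,\theta^1},F_a^{n,\theta^0}).
\]
For large $n$ the right side is at most $D'^2\E_{F^{n,\theta^1}}[N]/(2n)$, and likewise with the states reversed. So maximum regret is at least $w(L^1,-L^0,D')$, as in (\ref{eq:lower}). Letting $D'$ decrease and optimizing over the pair gives the lower bound $V^*$.

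The upper bound is immediate if $D=0$. Otherwise take any sequence of elements of $\mathcal P_n$. By compactness we may assume that their parameters converge to some $\theta\in\Theta$. The variables $b_{a_i}Y_i/\pi^*_{a_i}$ are i.i.d., with mean $(b\tr\mu+o(1))/\sqrt n$, variance tending to one and bounded third moments. By the invariance principle for triangular arrays, $\Lambda_n$ converges weakly to $\Lambda$ under $\PP_\theta$. The time and side of exit from $(-A,B)$ are almost surely continuous functionals of a Brownian path. Hence $(N/n,\delta)$ converges in law to $(\tau^*,\delta^*)$.

For large $n$, the increment of $\Lambda_n$ over each unit of time exceeds $H$ with probability bounded away from zero. So $N/n$ has uniformly geometric tails, and its mean converges too. Thus $R_n\to R(\bm d^*,\theta)\le V^*$.
\end{proof}

\section{Conclusion}

The optimality of non-adaptive sampling is not special to two arms. In Gaussian experiments with two actions and a convex parameter set with finite modulus of continuity, fixed proportions are minimax for any number of arms, under either a constant sampling cost or a fixed budget. The same holds exactly for bounded outcomes when the set is also compact and centrally symmetric. In each case nature can do no better than the hardest pair, and the optimal design spreads its effort over arms that are equally informative about that pair.

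Our proof of the tangent inequality relies on stopping boundaries that are constant in time. We do not know whether the inequality, and with it the optimality of fixed proportions, survives when sampling costs vary over time or are combined with a deadline.

\end{document}
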